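\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\start}{s_{\mathrm{in}}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\direct}{\mathsf{direct}}
\newcommand{\detour}{\mathsf{detour}}

\title{Advantage Learning and Generalized Value Iteration\\ Can Fail on Their Own Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized value iteration (GVI) adds a gap-increasing term with coefficient $\alpha$ to a soft Bellman backup, and it contains advantage learning as a special case. For $\alpha<1$ it converges when the whole table is updated at once. We show that this guarantee does not extend to an $\eps$-greedy agent that learns from its own episodes. For every $\eps\in(0,1)$, and all $\alpha<1$ and discount factors $\gamma$ with $\gamma^2(1+\alpha\gamma)>1$, we construct a finite environment in which the tabular algorithm keeps a suboptimal policy forever. This happens from the zero table, with standard decreasing step sizes, and with probability arbitrarily close to one. No adversary selects the updates: the harmful schedule is produced by the agent's own greedy choices. Conversely, advantage learning converges in every environment when $\alpha<1-\gamma$. Its critical coefficient is therefore determined up to a factor that tends to $2$ as $\gamma\to1$. For $\gamma=0.99$ it lies between $0.01$ and $0.021$, far below the values in use.
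\end{abstract}

\section{Introduction}
Value iteration can be turned into an online algorithm without losing convergence. If an agent acts $\eps$-greedily and backs up only the pair it has just visited, the result is Q-learning, which finds an optimal policy in the tabular case \citep{tsitsiklis}. It does not matter that the distribution of the data changes with the table.

Gap-increasing operators are meant to replace the Bellman operator in such agents. Advantage learning (AL) lowers the entries of non-greedy actions \citep{baird,bellemare}. \citet{gvi} combined it with a soft maximum to obtain generalized value iteration (GVI), a family that also contains dynamic policy programming \citep{dpp}. They identified the limit of GVI and bounded its policy loss. The same backup, up to a normalization, underlies Munchausen reinforcement learning \citep{munchausen}.

However, their convergence theorem concerns simultaneous updates of all entries, whereas their learning experiments collect data $\eps$-greedily. In those experiments they saw that an optimal action can stay devalued for a long time when $\alpha=1$, and they recommended moderate values such as $\alpha=0.8$, for which old errors fade geometrically. This raises the question of whether the guarantees for $\alpha<1$ can be strengthened to cover an agent that collects its own data.

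We show that they cannot, unless $\alpha$ is of order $1-\gamma$. Each devaluation does fade. Before it fades, it can create an equally large devaluation at another state and steer the agent away from the visits that would repair it.

Our contributions are:
\begin{itemize}
\item an environment in which $\eps$-greedy tabular GVI, and AL in particular, has a policy loss bounded away from zero at all large times;
\item for a constant step size $\eta$, a lower bound $e^{\Omega(1/\eta)}$ on how long this loss lasts;
\item a short converse, which shows that our condition on $\alpha$ is optimal up to the factor $(1+\gamma)/\gamma^3$.
\end{itemize}

\section{Preliminaries}
\subsection{Episodic Reinforcement Learning}
\begin{definition}[Episodic MDP]
An MDP consists of a finite set $\cS$ of non-terminal states, a start state $\start\in\cS$, a terminal state $\dagger$, finite action sets $\cA(s)$, a transition kernel $P$, rewards $r(s,a,s')$, and a discount factor $\gamma\in(0,1)$. Every state is reachable from $\start$, and $\dagger$ is reachable from every state.
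\end{definition}
We write $r(s,a)$ for the mean reward and $\|\cdot\|$ for the maximum norm. All values at $\dagger$ are zero. The functions $V^\pi$, $Q^\pi$, $V^*$ and $Q^*$ are the usual discounted values, and $A^*:=Q^*-V^*$. We put $\pi Q(s):=\sum_a\pi(a|s)Q(s,a)$ and $PV(s,a):=\sum_{s'}P(s'|s,a)V(s')$.

\subsection{The GVI Operator}
The mellowmax operator \citep{mellowmax} is
\[
m_\beta Q(s):=\frac1\beta\log\Big(\frac1{|\cA(s)|}\sum_a e^{\beta Q(s,a)}\Big),
\qquad m_\infty Q(s):=\max_aQ(s,a).
\]
It satisfies $0\le m_\infty Q(s)-m_\beta Q(s)\le\beta^{-1}\log|\cA(s)|$. GVI is the iteration
\[
Q\ \mapsto\ r+\gamma Pm_\beta Q+\alpha(Q-m_\beta Q),
\]
and AL is the case $\beta=\infty$. Let $\alpha<1$. Theorem~1 of \citet{gvi} shows that AL converges to $V^*+A^*/(1-\alpha)$. Their Theorem~2 shows that, without approximation errors, policies with $\pi_kQ_k=m_\beta Q_k$ satisfy
\begin{equation}\label{eq:source}
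\limsup_{k\to\infty}\|Q^*-Q^{\pi_k}\|\le\frac{\gamma}{1-\gamma}\,\frac{1-\alpha}{\beta}\log|\cA|,
\end{equation}
where $|\cA|$ is the number of actions.

\subsection{Online GVI}
At step $k$ the agent is in state $s_k$, with $s_0=\start$. With probability $\eps$ it draws $a_k$ uniformly from $\cA(s_k)$. Otherwise it takes an action maximizing $Q_k(s_k,\cdot)$, with any rule for ties. It observes $s'_k\sim P(\cdot|s_k,a_k)$ and the reward $r_k$, and changes one entry:
\begin{equation}\label{eq:online}
\begin{split}
Q_{k+1}(s_k,a_k):={}&(1-\eta_k)Q_k(s_k,a_k)\\
&+\eta_k\big[r_k+\gamma m_\beta Q_k(s'_k)+\alpha\big(Q_k(s_k,a_k)-m_\beta Q_k(s_k)\big)\big].
\end{split}
\end{equation}
Then $s_{k+1}=s'_k$, unless $s'_k=\dagger$, in which case $s_{k+1}=\start$. Throughout, the step sizes $\eta_k\in(0,1]$ are deterministic and non-increasing, and $t_k:=\sum_{j<k}\eta_j\to\infty$. For $\alpha=0$ and $\beta=\infty$ this is Q-learning.

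\section{The Example and Theoretical Analyses}
\subsection{Lower Bound for Online GVI}
Our main result is the following. Proofs are given in the appendices.

\begin{theorem}[Permanent Loss]\label{thm:main}
Let $\alpha,\gamma,\eps\in(0,1)$ satisfy
\begin{equation}\label{eq:cond}
\gamma^2(1+\alpha\gamma)>1.
\end{equation}
There are an MDP with rewards in $[-5,5]$ and positive constants $\beta_0,T,c_0,C_0$ with the following property. Run online GVI from $Q_0=0$, with any $\beta\in[\beta_0,\infty]$ and any step sizes, and let $K\le\infty$. With probability at least $1-C_0\sum_{k\le K}e^{-c_0/\eta_k}$,
\[
\|Q^*-Q^{\pi}\|\ge\frac{\alpha\gamma}{2}
\]
for every $k\le K$ with $t_k\ge T$ and every policy $\pi$ with $\pi Q_k\ge m_\beta Q_k$.
\end{theorem}

\begin{remark}
Take $\eta_k=(k+k_0)^{-\omega}$ with $\omega\in(0,1]$, and $K=\infty$. The probability of a permanent loss tends to one as $k_0\to\infty$. With a constant step size $\eta$, the loss lasts until step $e^{c_0/(2\eta)}$ with probability tending to one as $\eta\to0$.
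\end{remark}

\begin{remark}
The theorem covers greedy policies as well as the policies in \eqref{eq:source}. The MDP does not depend on $\beta\ge\beta_0$, so the loss stays fixed while the right side of \eqref{eq:source} tends to zero. For $\beta<\beta_0$, multiplying all rewards by $\beta_0/\beta$ gives the same process on a larger scale, with the same loss relative to the rewards.
\end{remark}

\begin{remark}
The proof uses three properties of the soft maximum in \eqref{eq:online}. It commutes with adding constants, it is exact at states with one action, and it is within $\beta^{-1}\log|\cA(s)|$ of the maximum. Log-sum-exp has these properties too. The theorem therefore also holds for the tabular, unclipped Munchausen update.
\end{remark}

\subsection{Convergence for Small $\alpha$}
Condition \eqref{eq:cond} reads $\alpha>(1-\gamma)(1+\gamma)/\gamma^3$. A contraction argument shows that it cannot be weakened by much.

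\begin{theorem}[Converse]\label{thm:converse}
Let $\beta=\infty$, $0\le\alpha<1-\gamma$, $\eps\in(0,1]$ and $\sum_k\eta_k^2<\infty$. In every MDP and from every $Q_0$, online GVI converges almost surely to $V^*+A^*/(1-\alpha)$.
\end{theorem}

In particular, Q-learning solves the MDP of Theorem~\ref{thm:main} with the same exploration rule. At $\gamma=0.99$, online AL always converges for $\alpha<0.01$, and it can fail for every $\alpha\in[0.021,1)$.

\subsection{Construction of the Example}\label{sec:construction}
It is convenient to work with costs, that is, negated rewards. We write $x:=-Q$ and $v(s):=\min_ax(s,a)$, so that greedy actions minimize $x$. We call
\[
c(s,a):=-r(s,a)+\gamma Pv(s,a)
\]
the \emph{target} of the pair $(s,a)$.

\subsubsection*{Constants}
Condition \eqref{eq:cond} implies $\gamma>3/4$. Put
\[
\Delta:=\gamma-(1-\alpha)\gamma^2,\qquad
G:=\Delta+\gamma^2=\gamma+\alpha\gamma^2,\qquad
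\kappa:=\frac{6}{(1-\alpha)^2}.
\]
Then $\alpha\gamma^2<\Delta<\gamma$ and $G<2$, and \eqref{eq:cond} says that $\gamma G>1$. Choose $H\in(\gamma/2,\gamma)$ so that $B:=\Delta+\gamma H$ satisfies $\gamma B>1$. Let $\delta:=(G-B)/4>0$, and choose $\theta>0$ with
\begin{equation}\label{eq:theta}
6\kappa^2\theta<\min\{\delta,\ \gamma B-1,\ \gamma-H\}.
\end{equation}
Let $M$ be a large integer and $\ell:=M^{-4}$. Choose $n\ge4$ with $(1-\eps/2)^{n-2}\le M^{-10}$. A last integer $N$ will be taken large after $M$ and $n$ have been fixed.

\subsubsection*{The Ring}
The ring has $n$ cells, indexed by $j\in\Z_n$. Cell $j$ has three \emph{nodes}.
\begin{itemize}
\item The \emph{fork} $f_j$ is a state with $M^3$ actions. The action $\direct$ costs $0$ and leads to $g_j$. The action $\detour$ costs $\Delta$ and leads to a uniformly random state of $\cH_j$. The other actions cost $2$ and terminate.
\item The \emph{buffer} $\cH_j$ is a set of $M^4$ states. Each has one action, which costs $0$ and leads to $g_j$. We write $h_j$ for the mean of $x$ over $\cH_j$.
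\item The \emph{gate} $g_j$ is a state with $M^2$ actions. The action $\go$ costs $0$ and leads to $f_{j-1}$. The other actions cost $1$ and terminate.
\end{itemize}
The optimal actions are $\direct$ and $\go$, and $V^*=0$ on the ring. Thus $v$ is the amount by which the agent underestimates the optimal value.

Informally, an error is passed from cell $0$ to cell $1$ as follows. Suppose that $v(f_0)\approx G$. Since $\gamma G>1$, the gate $g_1$ learns to terminate, and $v(g_1)\approx1$. This also shields $f_0$ from most of the visits that would correct it. If $h_1\approx0$, the targets at $f_1$ are $\gamma$ for $\direct$ and $\Delta$ for $\detour$. The gap-increasing term then pushes the entry of $\direct$ up to
\begin{equation}\label{eq:gain}
\Delta+\frac{\gamma-\Delta}{1-\alpha}=G.
\end{equation}
Next, let $\cH_1$ be visited while $f_1$ is not, so that $h_1$ rises to about $\gamma$. The target of $\detour$ is now about $\Delta+\gamma^2=G$. When $f_1$ is visited again, this greedy entry is updated long before the others, and $v(f_1)\approx G$. The error has moved by one cell without shrinking.

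\subsubsection*{The Start State}
This sequence of visits must be chosen by the agent. Suppose that, for some $i$, we have $h_i\ge\ell$ and $h_j<\ell$ for all $j\notin\{i,i+1\}$. There is at most one such $i$. We want episodes to enter the ring as follows, uniformly within buffers.
\begin{center}
\begin{tabular}{cll}
\hline
Stage & Condition & Entry distribution\\
\hline
1 & $h_{i+1}<\theta$ & $f_{i+1}$ or $g_{i+1}$, each with probability $1/2$\\
2 & $\theta\le h_{i+1}<H$ & $\cH_{i+1}$\\
3 & $H\le h_{i+1}$ & $f_i$ or $\cH_i$, each with probability $1/2$\\
\hline
\end{tabular}
\end{center}
Let $I:=\Z_n\times\{\ell,\theta,H\}$. The rule depends on $h$ only through the set $Z=\{(j,\tau)\in I:h_j<\tau\}$. Denote its entry distribution by $w_Z$. For subsets $Z\subseteq I$ not covered by the rule, let $w_Z$ be the unit mass at $g_0$.

The state $\start$ has $N$ actions that cost $1$ and terminate, and one further action for each $Z\subseteq I$. Action $Z$ has reward $\gamma N^{-4}\sum_{(j,\tau)\in Z}\tau$ and the following transitions.
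\begin{itemize}
\item For each $(j,\tau)\in Z$, it leads with probability $N^{-4}$ to a uniformly random state of $\cH_j$.
\item With probability $N^{-3}$ it enters its own \emph{corridor}. This is a path of $L$ states, each with one action of cost $0$, whose last state leads into the ring according to $w_Z$. We choose $L$ with $\gamma^L\le N^{-2}$.
\item Otherwise it terminates.
\end{itemize}
The transitions of the first kind determine which $Z$ is greedy, but they bring few visits. The corridors bring most of the visits, but discounting hides where they lead.

\subsubsection*{The Initial Table}
Let $\phi$ equal $G$ at $f_0$, $H$ on $\cH_0$, $3$ at $g_0$, and $0$ elsewhere. We analyze the process started from $x_0(s,a):=\phi(s)$. At the end of the proof, reward shaping turns this table into $Q_0=0$.

\section{Related Work}
The closest work is that of \citet{gvi}. Their error analysis was developed further by \citet{cvi} and \citet{leverage}, and \citet{mdvi} proved near-minimax sample complexity with a generative model. In these analyses, every entry is backed up in every iteration. Theorem~\ref{thm:main} does not contradict their error bounds, because a skipped backup counts there as an error, and such errors need not average out. \citet{rso} also prove theorems about full gap-increasing backups and experiment with single-entry $\eps$-greedy updates. \citet{tdpmd} prove convergence of a related mirror descent method with unequal update weights and with off-policy data. Their method has a separate policy that is updated in every state, and its weights are fixed.

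A ring around which stale values circulate is the idea of \citet{williams}, who used it to make asynchronous policy iteration cycle under an externally chosen order of updates. Unequal update frequencies can also defeat Monte Carlo control \citep{mces,opi} and differential temporal-difference learning \citep{clocks}. Our setting has two further constraints. Episodes are never cut short, so a visit to a state brings visits to its successors. In addition, the schedule must come from the agent's own table. The gates and buffers deal with the first constraint, and the start state deals with the second. We know of no earlier example in which tabular AL or GVI fails on its own $\eps$-greedy trajectories.

Two of our tools are standard. Lemma~\ref{lem:limit} is a form of the differential inclusion method of stochastic approximation \citep{bhs,borkar}. The exchange of an initial table for shaped rewards is due to \citet{wiewiora}, building on \citet{shaping}. We prove the versions that we need.

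\section{Conclusion}
The convergence of GVI does not survive $\eps$-greedy data collection once $\alpha$ exceeds about $2(1-\gamma)$, even with a table and decreasing step sizes. For AL this is optimal up to a factor of about two.

The example is a worst case. It is large, its action sets depend on the state, and its loss is measured in the maximum norm, as in \eqref{eq:source}. It does not say that failure is typical. We leave open the range $1-\gamma\le\alpha\le(1-\gamma^2)/\gamma^3$, the endpoint $\alpha=1$, and step sizes that depend on visit counts.

\appendix

\section{Lemmas on the Mean Dynamics}
In this section the MDP is arbitrary, $\alpha\in[0,1)$, and $\beta\ge\max_s\log|\cA(s)|$. We use the notation $x$, $v$ and $c$ of Section~\ref{sec:construction}.

\begin{lemma}[Shaping]\label{lem:shape}
Let $\psi$ be a function on states with $\psi(\dagger)=0$. Replace the rewards by $r(s,a,s')+\psi(s)-\gamma\psi(s')$, and $Q_0$ by $Q_0+\psi$. Then every $Q_k$ and every $Q^\pi$ is increased by $\psi$, and the trajectory is unchanged.
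\end{lemma}
\begin{proof}
Adding $\psi(s)$ preserves greedy actions and commutes with $m_\beta$, so the bracket in \eqref{eq:online} increases by $\psi(s_k)$. The change in the discounted return telescopes.
\end{proof}

\begin{lemma}[Boundedness]\label{lem:box}
Let $|r|\le R$ and $D\ge\max\{\|x_0\|,(R+1)/(1-\gamma)\}$. All iterates lie in the compact set
\[
\cX:=\{x:\ \|v\|\le D,\ \ x\le 2D/(1-\alpha)\}.
\]
\end{lemma}
\begin{proof}
An update replaces $x(s,a)$ by a convex combination of itself and $\hat c+\alpha(x(s,a)-v(s))$. Here $\hat c$ differs from $-r(s,a,s')+\gamma v(s')$ by at most $\beta^{-1}\max_s\log|\cA(s)|\le1$, so $|\hat c|\le D$. Hence the new entry lies in $[-D,2D/(1-\alpha)]$. The minimum $v(s)$ can increase only if $a$ was greedy, and then the new entry is at most $D$.
\end{proof}

\begin{definition}[Mean Path]
A mean path is a Lipschitz path $x(t)$ in $\cX$ with measurable rates $\mu(t)\ge0$ such that, for almost every $t$, with $F(s):=\sum_a\mu(s,a)$,
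\begin{align}
\dot x(s,a)&=\mu(s,a)\big[c(s,a)-\alpha v(s)-(1-\alpha)x(s,a)\big],\label{eq:ode}\\
\mu(s,a)&\ge\eps F(s)/|\cA(s)|,\quad\text{with equality if $a$ is not greedy},\label{eq:greedy}\\
F(s')&=w(s')+\textstyle\sum_{s,a}\mu(s,a)P(s'|s,a),\label{eq:flow}
\end{align}
where $w$ is the unit mass at $\start$.
\end{definition}
The \emph{flow} $F(s)$ is the expected number of visits to $s$ in an episode that starts from $w$ and follows an $\eps$-greedy policy for $x(t)$. By the reachability assumptions, the expected length of such an episode is at most a constant $1/\rho_0$, and all rates are bounded below by a positive constant.

We call the bracket in \eqref{eq:ode} the \emph{drift}. It is at least $c(s,a)-x(s,a)$, with equality for a greedy action.

Let $e_k$ be the indicator vector of $(s_k,a_k,s'_k)$, and let $\bar e_k$ be its conditional mean given the history up to $s_k$. Interpolate the iterates linearly, placing $x_k$ at time $t_k$. The \emph{segment} of duration $T$ at step $k$ is this path on $[t_k,t_k+T]$, shifted to $[0,T]$. We call it \emph{$\nu$-regular} if $\eta_k\le\nu$, $1/\beta\le\nu$, and
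\[
\Big\|\sum_{j=k}^{l}\eta_j(e_j-\bar e_j)\Big\|\le\nu\qquad\text{whenever }t_k\le t_l\le t_k+T.
\]
The squares of these step sizes sum to at most $(T+1)\eta_k$. By the maximal Azuma--Hoeffding inequality, for $\beta\ge1/\nu$,
\begin{equation}\label{eq:azuma}
\Pr(\text{the segment at step $k$ is not $\nu$-regular})\le C_0e^{-c_0/\eta_k}.
\end{equation}
The constants depend on the MDP, $T$ and $\nu$. We take $C_0\ge e^{c_0/\nu}$, which covers the case $\eta_k>\nu$.

\begin{lemma}[Limits of Segments]\label{lem:limit}
Every sequence of $\nu$-regular segments of duration $T$ with $\nu\to0$ has a subsequence that converges uniformly to $t\mapsto x(\int_0^t\rho)$, where $x$ is a mean path and $\rho(t)\in[\rho_0,1]$.
\end{lemma}
\begin{proof}
The segments are bounded and uniformly Lipschitz, so a subsequence converges uniformly. Regard $e$ and $\bar e$ as step functions of time. Along a further subsequence they converge weakly in $L^2$, and regularity makes the two limits equal. By the form of $\bar e$, the limit is $\mu(s,a)P(s'|s,a)$ for some probability vector $\mu(t)$.

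The increment of a segment over an interval is, up to $o(1)$, the integral of $e$ against a continuous function of the table. Since one factor converges weakly and the other uniformly, \eqref{eq:ode} holds in the limit. The inequality in \eqref{eq:greedy} is linear and holds for $\bar e$, so it passes to the limit. If $a$ is not greedy for the limit at time $t$, it is not greedy near $t$ for all late members of the sequence. The equality therefore passes to the limit too.

Since the step sizes are monotone, summation by parts gives
\[
\Big|\sum_{j=k}^l\eta_j\big(1\{s_{j+1}=s\}-1\{s_j=s\}\big)\Big|\le2\eta_k.
\]
So for almost every $t$, the vector $\mu(t)$ is stationary for an $\eps$-greedy chain that restarts on termination. That chain is irreducible. Hence $\mu(t)$ is $\rho(t)$ times the vector of expected visits per episode, where $1/\rho(t)$ is the expected episode length. Changing time by $\int\rho$ gives \eqref{eq:flow}.
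\end{proof}

\begin{lemma}[Settling]\label{lem:settle}
Fix a state $s$, numbers $u_a\in[-D,D]$, an action $b$ minimizing $u$, and $\xi\in(0,1/2]$. Suppose that on some time interval $x\in\cX$ obeys \eqref{eq:ode}, and
\[
\mu(s,a)\ge\mu_0\ \text{ and }\ c(s,a)\ge u_a-\xi\ \text{ for all }a,\qquad c(s,b)\le u_b+\xi.
\]
After a delay $O(\mu_0^{-1}\log(1/\xi))$, and for the rest of the interval,
\[
u_b-\kappa\xi\le v(s)\le x(s,b)\le u_b+\kappa\xi,\qquad
x(s,a)\ge u_b+\frac{u_a-u_b}{1-\alpha}-\kappa\xi\ \text{ for all }a.
\]
In particular, every greedy action then has $u_a\le u_b+2\kappa\xi$. The implied constant depends only on $\alpha$ and $D$.
\end{lemma}
\begin{proof}
We wait three times, each time for $O(\mu_0^{-1}\log(1/\xi))$. The drift of $a$ is at least $u_a-\xi-x(s,a)$. So after the first wait $v(s)\ge u_b-2\xi$.

The drift of $b$ is then at most $3\xi+(1-\alpha)(u_b-x(s,b))$. So after the second wait $v(s)\le x(s,b)\le u_b+4\xi/(1-\alpha)$.

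The drift of $a$ is then at least $u_a-\alpha u_b-5\xi/(1-\alpha)-(1-\alpha)x(s,a)$. The third wait gives the last inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\subsection{Proof Sketch}
We first study the ring alone, with episodes entering exactly as the three stages prescribe. Lemma~\ref{lem:cycle} shows that an error in cell $0$ is reproduced in cell $1$, with slack in every inequality. It rests on the following separation of time scales. A gate settles in time of order $M^2$, a fork in time $M^3$, and a buffer in time $M^4$. A fork behind a terminating gate keeps its non-greedy entries for a time of order $M^5$.

Lemma~\ref{lem:start} shows that the start state produces the prescribed entries as $N\to\infty$. The slack then lets us pass from the ring to mean paths of the whole MDP, and from mean paths to the algorithm.

\subsection{Proofs}
In the MDP of Section~\ref{sec:construction} we have $|r|\le2$ for large $N$, so we take $D=3/(1-\gamma)$. By induction on $k$, a corridor state that is $j$ steps from the ring always has $|x|\le\gamma^j(D+1)$. We add these constraints to $\cX$.

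Call $Z\subseteq I$ \emph{consistent} with $h$ if it contains every $(j,\tau)$ with $h_j<\tau$ and no $(j,\tau)$ with $h_j>\tau$. A \emph{ring path} is defined like a mean path, but on the ring states only. Its entry distribution $w(t)$ is any convex combination of the $w_Z$ with $Z$ consistent with $h(t)$.

On a ring path every node has positive flow. A visit to a fork ends the episode with probability at least $\eps/2$. Hence the flow of each node is at most $2$, where the flow of a buffer is the sum over its states. The states of a buffer receive equal flows, so
\begin{equation}\label{eq:buffer}
\dot h_j=M^{-4}F(\cH_j)\big(\gamma v(g_j)-h_j\big).
\end{equation}

A buffer is \emph{quiet} if $|h_j|\le\ell$. A fork or gate $s$, with zero-cost action $a_0$, is \emph{quiet} if $|x(s,a_0)|\le\ell$ and $x(s,a)\ge x(s,a_0)$ for all $a\ne a_0$. We say \emph{strictly quiet} if these inequalities are strict. Let $\cK_i$ be the closed set of ring tables such that
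\begin{itemize}
\item[(i)] all nodes outside cell $i$, except possibly $g_{i+1}$, are quiet;
\item[(ii)] $|h_i-H|\le\theta$, and $x(f_i,a)\ge G-\delta$ for all $a\ne\detour$;
\item[(iii)] $x(f_i,\detour)\le B+\delta$.
\end{itemize}
Let $\cU_i\subset\cK_i$ be the open set on which all these inequalities are strict. Put $\cK:=\bigcup_i\cK_i$ and $\cU:=\bigcup_i\cU_i$. Define also the open set
\[
\cW:=\{x:\ x(f_j,\direct)>x(f_j,\detour)+\delta/2\ \text{ for some }j\}.
\]
The initial table $x_0$ satisfies (i) and (ii) with $i=0$.

\begin{lemma}[One Cycle]\label{lem:cycle}
Let $M$ be large enough. Every ring path on $[0,M^5]$ that starts in $\cK$ or at $x_0$ lies in $\cU$ at some time in $(1,M^5)$. If it starts in $\cK$, it stays in $\cW$ up to and including that time.
\end{lemma}
\begin{proof}
By symmetry, assume that the path starts in $\cK_0$ or at $x_0$. Implied constants depend only on $\alpha$, $\gamma$, $\eps$, $H$ and $\theta$. All drifts are $O(1)$.

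Call a node \emph{frozen} while an episode drawn from $w(t)$ can reach it only by passing all of $f_{n-1},\dots,f_2$. Its flow is then at most $2M^{-10}$. So its entries move by $O(M^{-5})=o(\ell)$ in total while it is frozen.

\medskip\noindent\emph{Step 1: the rest of the ring stays quiet.}
Let $\bar t$ be the first time at which $h_0=\ell$, or $\gamma|v(g_2)|=\ell$, or $t=M^5$. Consider the nodes of cells $2,\dots,n-1$ other than $g_2$. Their targets depend only on each other and on $g_2$. Suppose that they are all quiet and that $\gamma|v(g_2)|<\ell$. Then the target of each of their zero-cost actions lies in $(-\ell,\ell)$. So an entry $x(s,a_0)$ or a mean $h_j$ that equals $\pm\ell$ moves strictly inward. If $x(s,a)=x(s,a_0)$ for some $a\ne a_0$, then
\[
\dot x(s,a)-\dot x(s,a_0)\ge F(s)\big[\eps M^{-3}(\Delta-2\ell)-2\ell\big]>0 .
\]
Since drifts are continuous, these signs also hold at nearby tables. Thus every constraint that is tight is strictly improving near that time. It follows that these nodes are strictly quiet on $(0,\bar t)$.

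Consequently, on $(0,\bar t)$ the entry distribution is that of stage 1, 2 or 3 with $i=0$, or a mixture of two of them when $h_1\in\{\theta,H\}$. So $g_2$ is frozen, and $\gamma|v(g_2)|<\ell$ still holds at $\bar t$. Therefore $h_0(\bar t)=\ell$ or $\bar t=M^5$, and the above nodes are strictly quiet at $\bar t$ as well.

\medskip\noindent\emph{Step 2: the gate $g_1$ closes and protects $f_0$.}
Let $t^*$ be the first time at which $h_1=H$, or $t=M^4\log M$, or one of the inequalities
\begin{equation}\label{eq:hold}
|h_0-H|<2\theta,\qquad x(f_0,a)>G-2\delta=B+2\delta\quad(a\ne\detour)
\end{equation}
fails. Then $0<t^*<\bar t$. On $(0,t^*)$ only stages 1 and 2 occur. Hence
\[
F(g_1)\ge\tfrac12,\qquad F(f_0)=\mu(g_1,\go)\ge\frac{\eps}{2M^2},\qquad F(\cH_0)\le F(f_0),
\]
and the target of $\detour$ at $f_0$ is within $2\theta$ of $B$.

We claim that $\detour$ is the unique greedy action at $f_0$ on $(0,t^*)$. For small $t>0$ this is clear if the path starts in $\cK_0$. At $x_0$ all actions are tied. The drift of $\detour$ is $B-G<0$, and the other drifts are $3\gamma-G>0$ and $2-G>0$. So the claim holds for small $t>0$ in this case too. While it holds, the other entries move at speed $O(M^{-3})F(f_0)$. The entry of $\detour$ falls at speed at least $(1-\eps)(\delta-2\theta)F(f_0)$ whenever it is at least $B+\delta$. By \eqref{eq:hold}, it cannot catch up with another entry, which proves the claim. This also shows that a path from $\cK_0$ keeps (iii), and so lies in $\cW$, on $[0,t^*]$.

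The entry of $\detour$ moves toward its target at rate at least $(1-\eps)\eps/(2M^2)$. So $v(f_0)\ge B-3\theta$ after time $O(M^2)$. Apply Lemma~\ref{lem:settle} at $g_1$, with $\xi=3\theta$, $u_{\go}=\gamma B$, and $u_a=1$ otherwise. By \eqref{eq:theta}, from a time $t'=O(M^2)$ until $t^*$, the action $\go$ is not greedy and
\begin{equation}\label{eq:gate}
\gamma v(g_1)\ge\gamma-3\kappa\theta>\frac{\gamma+H}{2}.
\end{equation}
After $t'$ we have $F(f_0)\le2M^{-2}$. Therefore
\[
\int_0^{t^*}F(f_0)\,dt=O(M^2\log M).
\]
On $[0,t^*]$, the non-greedy entries of $f_0$ thus move by $O(M^{-1}\log M)$, and $h_0$ moves by $O(M^{-2}\log M)$. By (ii), the inequalities \eqref{eq:hold} do not fail at $t^*$.

\medskip\noindent\emph{Step 3: the error is copied to cell $1$.}
By \eqref{eq:buffer}, $|h_1|$ needs time $\Omega(M^4)$ to reach $\theta$. By \eqref{eq:gate}, $h_1$ is strictly increasing on $[t',t^*]$. During stage 1 after $t'$, we therefore have $|h_1|\le\theta$ and $F(f_1)\ge1/2$. Apply Lemma~\ref{lem:settle} at $f_1$, with $\xi=3\kappa\theta$, $u_{\detour}=\Delta$, and $u_a=\gamma$ otherwise. By \eqref{eq:theta} and \eqref{eq:gain}, from a time $O(M^3)$ until the end of stage 1,
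\begin{equation}\label{eq:charged}
x(f_1,\detour)\le\Delta+\delta/2,\qquad x(f_1,a)\ge G-\delta/2\quad(a\ne\detour).
\end{equation}
Then $\detour$ is greedy, and $F(\cH_1)\ge(1-\eps)/2$. In stage 2 we have $F(\cH_1)\ge1$. By \eqref{eq:buffer} and \eqref{eq:gate}, $h_1$ passes $\theta$ and reaches $H$ in time $O(M^4)$. Hence $h_1(t^*)=H$.

After $t^*$, equation \eqref{eq:buffer} keeps $h_1>H$ as long as $\gamma v(g_1)>H$. During this time stage 3 is in force and all of cell $1$ is frozen. By \eqref{eq:gate}, the inequality $\gamma v(g_1)>H$ therefore lasts until $\bar t$. The fork $f_1$ is frozen in stage 2 as well. So on $[t^*,\bar t]$ we have $h_1=H+o(1)$, and \eqref{eq:charged} holds up to $o(1)$. Since $\Delta<B$, conditions (ii) and (iii) hold strictly for $i=1$ on this interval. In particular, the path lies in $\cW$ there.

\medskip\noindent\emph{Step 4: cell $0$ is cleared.}
On $(t^*,\bar t)$, each node of cell $0$ has flow at least $1/2$. Since $f_{n-1}$ is quiet, $|c(g_0,\go)|\le\gamma\ell$. Apply Lemma~\ref{lem:settle} at $g_0$, with $\xi=\ell$, $u_{\go}=0$, and $u_a=1$ otherwise. After a delay $O(M^2\log M)$, the action $\go$ is the unique greedy action, and its entry is at most $\kappa\ell$ in absolute value. This entry moves toward its target at rate at least $(1-\eps)/2$. So $g_0$ is strictly quiet after a further delay $O(1)$, and it remains so.

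From then on $|c(f_0,\direct)|\le\gamma\ell$. The other targets at $f_0$ are at least $\Delta$, because $h_0>0$. The same argument makes $f_0$ strictly quiet after a delay $O(M^3\log M)$. Both delays end before $\bar t$, since $h_0$ needs time $\Omega(M^4)$ to fall from $H-2\theta$ to $\ell$.

Once $g_0$ is quiet, $\dot h_0\le-\frac12M^{-4}(h_0-\gamma\ell)$. So $h_0$ reaches $\ell$ at a time $\bar t=O(M^4\log M)<M^5$. At $\bar t$, every inequality defining $\cK_1$ is strict except $h_0\le\ell$. By \eqref{eq:buffer}, $h_0$ keeps decreasing for a short time, whatever the entry distribution is. Hence the path lies in $\cU_1\subset\cW$ just after $\bar t$.
\end{proof}

We now fix $M$ and $n$. From here on, implied constants may depend on them.

\begin{lemma}[The Start State]\label{lem:start}
For a sequence $N\to\infty$, take mean paths of the whole MDP of duration $T_N:=N^3M^5/(1-\eps)$. Restrict them to the ring, and multiply time by $(1-\eps)N^{-3}$. Then a subsequence converges uniformly on $[0,M^5]$ to a ring path.
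\end{lemma}
\begin{proof}
We first work in the original time. By the corridor bounds in $\cX$,
\[
c(\start,Z)=\gamma N^{-4}\sum_{(j,\tau)\in Z}(h_j-\tau)+O(N^{-5}).
\]
The other actions at $\start$ have target $1$. The flow into the ring is $O(N^{-3})$. So over a window $[t-N^2,t]$, the vector $h$ moves by $O(1/N)$, and the targets at $\start$ move by $O(N^{-5})$. All rates at $\start$ are at least $\eps/(N+2^{3n})$.

Apply Lemma~\ref{lem:settle} on this window, with $u$ the targets at time $t$ and $\xi$ a constant multiple of $N^{-5}$. The delay is $O(N\log N)\le N^2$. Thus at every time $t\ge N^2$, each greedy action is a set $Z$ that minimizes $\sum_{(j,\tau)\in Z}(h_j-\tau)$ up to $O(1/N)$. Such a set can violate consistency only at pairs with $|h_j-\tau|=O(1/N)$.

Exploration at $\start$ selects one of the actions $Z$ with total probability $O(1/N)$. The direct transitions to buffers carry flow $O(N^{-4})$. So after rescaling, the ring satisfies \eqref{eq:ode}--\eqref{eq:flow} with bounded $w$. Outside an initial interval of length $O(1/N)$, this $w$ is within $O(1/N)$ of a convex combination of the $w_Z$ with $Z$ greedy.

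As in Lemma~\ref{lem:limit}, pass to a uniform limit of the tables and to weak limits of the rates and of the convex weights. The relations \eqref{eq:ode}--\eqref{eq:flow} are preserved. If $Z$ is inconsistent with the limit $h(t)$ at a time $t>0$, then $Z$ has weight zero near $t$ for all large $N$. Hence the limit is a ring path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a path on a compact time interval whose ring part starts in $\cK$ or at $x_0$. Say that it \emph{returns} if its ring part lies in $\cU$ at some interior time and, when it starts in $\cK$, stays in $\cW$ up to and including that time. The set $\cK$ is closed and does not contain $x_0$, and the sets $\cU$ and $\cW$ are open. So if such paths converge uniformly to a returning path, then all but finitely many of them return.

By Lemmas~\ref{lem:cycle} and~\ref{lem:start}, there is an $N$ for which every mean path of duration $T_N$ that starts in $\cK$ or at $x_0$ returns. Otherwise, a sequence of non-returning paths would converge to a ring path. Fix this $N$, which completes the choice of the MDP, and let $T:=T_N/\rho_0$.

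The same argument with Lemma~\ref{lem:limit} gives a $\nu>0$ such that every $\nu$-regular segment of duration $T$ that starts in $\cK$ or at $x_0$ returns. Since the steps tend to zero in that argument, we may require the return to occur at an iterate later than the first.

Let $\beta\ge1/\nu$. By \eqref{eq:azuma}, the segments at all steps $k\le K$ are $\nu$-regular with probability at least $1-C_0\sum_{k\le K}e^{-c_0/\eta_k}$. On this event the iterates enter $\cU\subset\cK$ by time $T$. By induction over successive returns, $x_k\in\cW$ for all $k\le K$ with $t_k\ge T$.

Take such a $k$ and a policy with $\pi Q_k\ge m_\beta Q_k$. At some fork $f_j$, the entry $Q_k(f_j,\direct)$ is more than $\delta/2$ below the maximum. Therefore
\[
\pi(\direct|f_j)\le\frac{2\log M^3}{\delta\beta}.
\]
Choose $\beta_0\ge\max\{1/\nu,\max_s\log|\cA(s)|\}$ so large that this is at most $1/9$. All other actions at $f_j$ cost at least $\Delta>\alpha\gamma^2>9\alpha/16$, and all later costs are nonnegative. Hence $V^*(f_j)-V^\pi(f_j)\ge\frac89\Delta\ge\alpha/2$, and
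\[
Q^*(g_{j+1},\go)-Q^\pi(g_{j+1},\go)\ge\frac{\alpha\gamma}{2}.
\]

Finally, apply Lemma~\ref{lem:shape} with $\psi=\phi$. The initial table $-\phi$ becomes $0$. The policy losses and the condition $\pi Q_k\ge m_\beta Q_k$ are unchanged. Since $0\le\phi\le3$, the new rewards lie in $[-5,5]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}
By Lemma~\ref{lem:shape} with $\psi=-V^*$, we may assume that $V^*=0$ and that the mean costs are $-A^*\ge0$. We first show that mean paths converge to $-A^*/(1-\alpha)$, uniformly over all mean paths. Fix $\xi>0$. All rates are bounded below, so each delay below is bounded independently of the path.

Suppose that $v\ge-b$ from some time on, where $b\ge0$. Every drift is then at least $-\gamma b-x(s,a)$, so $v\ge-\gamma b-\xi$ after a delay. Starting from $b=D$ and repeating finitely often gives $v\ge-O(\xi)$.

Suppose in addition that $v\le b$ from some time on. The drift of an optimal action is then at most $\gamma b+O(\xi)-(1-\alpha)x(s,a)$. So after a delay,
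\[
v\le\frac{\gamma}{1-\alpha}\,b+O(\xi).
\]
Since $\gamma<1-\alpha$, finitely many repetitions give $\|v\|=O(\xi)$. Every drift then equals $-A^*(s,a)-(1-\alpha)x(s,a)+O(\xi)$. Hence there is a $T$ such that every mean path satisfies $\|x+A^*/(1-\alpha)\|=O(\xi)$ from time $\rho_0T$ on.

The condition $\sum_k\eta_k^2<\infty$ makes the bounds \eqref{eq:azuma} summable. So almost surely, for every $\nu>0$, all sufficiently late segments of duration $T+1$ are $\nu$-regular. Every late iterate occurs at a time in $[T,T+1]$ of such a segment. Lemma~\ref{lem:limit} gives
\[
\limsup_{k\to\infty}\Big\|x_k+\frac{A^*}{1-\alpha}\Big\|=O(\xi)
\]
almost surely. Letting $\xi\to0$ along a sequence completes the proof. \qed

\end{document}
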